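# The Complexity of Optimal Valuations in Parametric Linear Dynamic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faymonville and Zimmermann showed that deciding whether a formula of Parametric Linear Dynamic Logic (PLDL) holds for some parameter valuation is PSPACE-complete for model checking and 2EXPTIME-complete for realizability. We determine the complexity of finding the best valuation. We consider well-formed formulas that may contain both parameters to be minimized and parameters to be maximized, optimized lexicographically in a given order. The depth $d$ of this order is the largest number of disjoint pairs of adjacent parameters of opposite kinds.

Optimal realizability is $(d+2)$-EXPTIME-complete for every fixed $d$, with tight bounds on the optimal values, and it is TOWER-complete if $d$ is unbounded. Optimal model checking is PSPACE-complete for every fixed number of parameters and EXPSPACE-complete in general. The main tool is a translation into deterministic parity automata. For a fixed formula, their size is polynomial in the largest time bound as long as the bounds of one of the two kinds stay fixed.

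## 1 Introduction

Parametric temporal logics let a specification leave its time bounds open. Parametric LTL (PLTL) [1] and PROMPT-LTL [11] add bounded operators with variable bounds to LTL. Faymonville and Zimmermann [6] added such operators to Linear Dynamic Logic and obtained PLDL, which expresses all $\omega$-regular properties. They proved that the existence of a suitable valuation is PSPACE-complete for model checking and 2EXPTIME-complete for realizability.

A designer usually wants the best valuation. Consider

$$\mathbf G(\mathit{req}\to \mathbf F_{\le x}\,\mathit{grant})\ \wedge\ \mathbf G(\mathit{grant}\to \mathbf G_{\le y}\,\mathit{reserved}).$$

Here $x$ should be small and $y$ should be large. We call $x$ *positive* and $y$ *negative*. The existence problem ignores any conflict between the two, because it may set $y$ to zero. To resolve such conflicts, we rank the variables and optimize them in that order, as Faymonville, Finkbeiner and Peled do for monitoring [5].

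Earlier algorithms for optimal model checking and realizability treat *unipolar* formulas, whose variables all have the same sign. For these, optimal model checking needs polynomial space for the usual minimum and maximum objectives [1, 7]. Optimal realizability was solved in triply-exponential time for PLTL [19] and for PLDL [7]. For PROMPT-LTL, Tentrup, Weinert and Zimmermann approximate the optimum within a factor of two in doubly-exponential time [17]. We know of no complexity lower bound beyond those inherited from LTL, and of no classification for formulas with both signs.

We give such a classification for well-formed formulas. The *depth* of a ranking is the largest number of disjoint pairs of adjacent variables with opposite signs.

- **Realizability (Theorem 3, the main result).** For every fixed depth $d$, optimization is $(d+2)$-EXPTIME-complete. Hardness holds for every nonempty sign pattern of depth $d$, already for PLTL. Thus the problem is $(\lfloor \nu/2\rfloor+2)$-EXPTIME-complete for $\nu\ge1$ variables. Without a bound on the depth, it is TOWER-complete.
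- **Model checking (Theorem 2).** Optimization is PSPACE-complete for every fixed number of variables and EXPSPACE-complete in general.

The lowest level, $d=0$, contains the realizability result of [6] and gives the doubly-exponential optimization asked for in [7, 17]. One variable of each sign already makes triply-exponential time necessary.

The upper bound for realizability rests on Theorem 1. Determinizing a Büchi automaton that counts up to the time bounds costs an exponential in the largest bound. We show that an exponential is needed only in the smaller of two numbers, the largest positive bound and the largest negative bound. The lower bounds show that this remaining cost can be incurred once for each unit of depth.

Several ingredients are known. We use the alternating color technique of Kupferman, Piterman and Vardi [11], and we evaluate formulas by a backward deterministic automaton, in the spirit of [3, 19]. That operators of opposite signs can together measure an exact distance underlies the undecidability results of [1]. Our reductions also use iterated counters [16], challenges by an opponent [18], and counters encoded as phase differences [2].

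## 2 PLDL and Optimal Valuations

We present PLDL with explicit negation. Let $a$ range over a finite set $P$ of propositions, $\phi$ over propositional formulas, and $z$ over variables:

$$\varphi ::= a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle r\rangle\varphi\mid\langle r\rangle_{\le z}\varphi,\qquad r::=\phi\mid\varphi?\mid r+r\mid r;r\mid r^*.$$

Fix $w\in(2^P)^\omega$ and a valuation $\alpha$ of the variables by natural numbers. The expression $\phi$ matches $(i,i+1)$ if $w_i\models\phi$, and the test $\psi?$ matches $(i,i)$ if $\psi$ holds at $i$. The other constructors denote union, composition and reflexive transitive closure. The *diamond* $\langle r\rangle\psi$ holds at $i$ if $r$ matches some $(i,j)$ such that $\psi$ holds at $j$. The diamond $\langle r\rangle_{\le z}\psi$ also requires $j-i\le\alpha(z)$.

A box $[r]\psi$ abbreviates $\neg\langle r\rangle\neg\psi$, and likewise with a bound. The operators of PLTL are the usual abbreviations, for instance $\mathbf F_{\le z}\psi=\langle\mathtt{tt}^*\rangle_{\le z}\psi$ and $\mathbf G_{\le z}\psi=\neg\mathbf F_{\le z}\neg\psi$. We write $|\varphi|$ for the length of $\varphi$, and put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

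An occurrence of a diamond is *positive* if it lies under an even number of negations, and *negative* otherwise. A formula is *well-formed* if all diamonds with the same variable have the same sign, which we call the sign of the variable. We consider only well-formed formulas. This agrees with [6] unless a parameterized operator occurs in a test of a box. There the sign must be reversed to retain monotonicity, as $[(\mathbf F_{\le x}a)?]\mathtt{ff}$ shows.

In model checking, a valuation is *feasible* if the traces of all initial paths of a given finite transition system $\mathcal S$ satisfy $\varphi$ under it. In realizability, $P$ is split into inputs and outputs. In each round, Player I chooses the inputs and then Player O chooses the outputs. A valuation is *feasible* if Player O has a strategy all of whose outcomes satisfy $\varphi$ under it.

**Definition 1.** Let the variables be ranked as $z_1,\dots,z_\nu$. A valuation is *better* than another if, at the first variable where they differ, its value is smaller for a positive variable or larger for a negative one. The *optimum* is the feasible valuation that is better than all other feasible ones.

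There is no optimum if nothing is feasible, or if some negative variable is unbounded once its predecessors have their best values. The optimization problem asks to compute the optimum or to report that there is none. Completeness claims refer to the following decision version: does the optimum exist and give a designated variable an even value? Hence our lower bounds are not caused by the length of the output.

**Definition 2.** The *pattern* of a ranking is its sequence $\pi\in\{+,-\}^\nu$ of signs. Cut it from left to right into $\pi_1\cdots\pi_d\pi_{d+1}$, ending a factor as soon as it contains both signs. The remainder $\pi_{d+1}$ contains at most one sign and may be empty. The number $d$ is the *depth*, and the variables of $\pi_j$ form *stage* $j$.

This greedy count equals the depth described in the introduction.

### 2.1 The Alternating Color Technique

For a proposition $p$, a *$p$-block* is a maximal interval on which $p$ is constant. The diamond $\langle r\rangle_p\psi$ admits only matches $(i,j)$ such that the positions $i,\dots,j-1$ meet at most two $p$-blocks. A *closed* formula has no variables, but may use such diamonds and diamonds $\langle r\rangle_{\le k}$ with constants $k$. Constants do not count towards its length. Let $\mathrm{alt}_p=\mathbf{GF}p\wedge\mathbf{GF}\neg p$.

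By structural induction, truth is preserved if positive diamonds admit more matches and negative ones admit fewer. We call this *monotonicity*.

Let $\beta$ assign values to $z_1,\dots,z_i$, and call the remaining variables *open*. We say that $\beta$ is *extendable* if some feasible valuation extends it. Let $\beta_b$ extend $\beta$ by giving $b$ to the open positive variables and $0$ to the open negative ones. By monotonicity, $\beta$ is extendable if and only if some $\beta_b$ is feasible.

Take fresh propositions $p$ and $p'$. The closed formula $\varphi_\beta$ is obtained by substituting $\beta$, substituting $0$ for the open negative variables, and turning the diamonds of the open positive variables into $\langle\cdot\rangle_p$. If $z_{i+1}$ is negative, we define two variants. The valuation $\beta_{a,b}$ is $\beta_b$ with $z_{i+1}$ changed to $a$. The formula $\varphi'_\beta$ is like $\varphi_\beta$, except that the diamonds of $z_{i+1}$ become $\langle\cdot\rangle_{p'}$.

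**Lemma 1 (cf. [11]).** Let $w'$ extend $w$ by values for $p$ and $p'$, and let $a,b\ge1$.

1. If all $p$-blocks have length at most $b$ and all $p'$-blocks have length at least $a$, then $w'\models\varphi'_\beta$ implies $(w,\beta_{a,2b})\models\varphi$.
2. If all $p$-blocks have length at least $b$ and all $p'$-blocks have length at most $a$, then $(w,\beta_{2a,b})\models\varphi$ implies $w'\models\varphi'_\beta$.

The same holds for $\varphi_\beta$, with the valuations $\beta_{2b}$ and $\beta_b$ and without the conditions on $p'$.

*Proof.* An interval of length at most $k$ meets at most two blocks if all blocks have length at least $k$. An interval meeting at most two blocks of length at most $k$ has length at most $2k$. Now apply monotonicity. ∎

## 3 From PLDL to Deterministic Parity Automata

For a closed formula, let $K^+$ and $K^-$ be the largest constants on positive and on negative diamonds, or $0$ if there are none. Put

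$$K=\max\{K^+,K^-\},\qquad m=\max\{1,\min\{K^+,K^-\}\}.$$

**Theorem 1.** Every closed formula $\varphi$ is equivalent to a deterministic parity automaton with $(K+2)^{(m+1)^{\mathrm{poly}(|\varphi|)}}$ states and $2^{\mathrm{poly}(|\varphi|)}$ priorities. The automaton can be constructed in time $(K+2)^{(m+1)^{\mathrm{poly}(|\varphi|)}}$.

An exponential dependence on $m$ is unavoidable. The formula $\mathbf G(\mathbf F_{\le k-1}b\vee\mathbf G_{\le k}\neg b\vee a)$ demands $a$ exactly $k$ steps before the first $b$. A deterministic automaton must therefore distinguish all $2^k$ words of length $k$ without $b$.

To prove the theorem, we describe the future of a position by a vector of distances. We show that any prefix tests these distances against only few thresholds, and then we add the acceptance condition.

### 3.1 Types

Replace $\varphi$ by $\langle\mathtt{tt}?\rangle\varphi$. Number the occurrences of diamonds as $\theta_1,\theta_2,\dots$, inner ones first, and call their indices *levels*. Level $e$ is *bounded* if $\theta_e$ carries a constant $k_e$. All other levels, including those of the form $\langle r\rangle_p\psi$, are *unbounded*.

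For $\theta_e$ with expression $r$ and argument $\psi$, take the Thompson automaton of $r;\psi?$. For $\langle r\rangle_p\psi$, multiply it by a constant-size automaton that counts changes of $p$. Removing $\varepsilon$-transitions yields a state set $Q_e$, an initial state $\iota_e$, transition guards $\gamma(q,q')$ and final guards $\gamma(q)$. A guard is a Boolean function of the current letter and the current truth values of lower-level diamonds, and it can be evaluated in polynomial time. It is monotone in the diamonds that have the sign of $\theta_e$ and antitone in the others.

A *path* from $(q,i)$ to $(q',j)$ is a sequence $q=q_i,\dots,q_j=q'$ such that $\gamma(q_l,q_{l+1})$ holds at position $l$ for $i\le l<j$. It is *accepting* if $\gamma(q')$ holds at $j$. Thus $\theta_e$ holds at $i$ if and only if an accepting path starts in $(\iota_e,i)$, of length at most $k_e$ if $e$ is bounded.

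For use in Section 3.3 we add *auxiliary* levels. Let $\#$ be a fresh proposition. For each unbounded level $e$ and each $s\in Q_e\cup\{\bot\}$, add a new unbounded level on top. It has the sign of $e$, states $q^s$ for $q\in Q_e$, and guards

$$\gamma(q^s,q'^s)=\gamma(q,q')\wedge\neg\#,\qquad \gamma(q^\bot)=\gamma(q),\qquad \gamma(q^s)=\gamma(q,s)\wedge\#\quad(s\ne\bot).$$

No guard refers to an auxiliary level. Let $h$ be the total number of levels and $n\ge h$ the total number of states. Both are polynomial in $|\varphi|$.

Put $(\kappa_e,\lambda_e)=(k_e,1)$ for bounded levels and $(\kappa_e,\lambda_e)=(0,0)$ for unbounded ones. A *type* $t$ gives each $q\in Q_e$ a value in $\{0,\dots,\kappa_e+1\}$. An *atom* $(q,c)$, with *threshold* $0\le c\le\kappa_e$, is the statement $t(q)\le c$. For a letter $a$, define $t'=\delta_a(t)$ level by level through its atoms:

$$t'(q)\le c\iff \gamma(q)\ \text{ or }\ \exists q'\,\big(\gamma(q,q')\text{ and }t(q')\le c-\lambda_e\big).\tag{1}$$

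Here the guards are evaluated on $a$, and a lower diamond $\theta_{e'}$ is read as $t'(\iota_{e'})\le\kappa_{e'}$. Let $\delta_{uv}=\delta_u\circ\delta_v$. By induction on levels, $\delta_u$ is monotone for the order on types that prefers smaller values on positive levels and larger values on negative levels.

A sequence $(t_i)$ is *consistent* with $w$ if $t_i=\delta_{w_i}(t_{i+1})$ for all $i$. It determines values for all guards, and hence it determines paths. One consistent sequence is the *true* sequence. On bounded levels, it records the length of a shortest accepting path, capped at $k_e+1$. On unbounded levels, it records $0$ exactly if an accepting path exists.

A consistent sequence is *fair at* $i$ if an accepting path starts in $(q,i)$ for every state $q$ of an original unbounded level with $t_i(q)=0$.

**Lemma 2.** A consistent sequence that is fair at infinitely many positions agrees with the true sequence on all original levels.

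*Proof.* By induction on the level, we may assume that the guards have their true values. On a bounded level, unfolding (1) shows that $t_i(q)\le c$ holds if and only if an accepting path of length at most $c$ starts in $(q,i)$. On an unbounded level, an accepting path from $(q,i)$ forces $t_i(q)=0$. Fairness gives the converse at infinitely many positions, and (1) propagates the agreement to all earlier positions. ∎

The next lemma says that little information crosses a long interval.

**Lemma 3.** Let $\ell\ge1$ and $D=n\ell+1$. Consider a family of sequences $\xi_0,\dots,\xi_D$ of vectors with $h'\le n$ layers. Suppose that each layer $e$ is of one of the following kinds, where the functions may depend on $i$ but not on the sequence.

- *Recursive:* $\xi_i^e$ is a function of $\xi_{i+1}^e$ and the lower layers of $\xi_i$, for $i<D$.
- *Local:* $\xi_i^e$ is a function of the lower layers of $\xi_i,\dots,\xi_{i+\ell}$, for $i+\ell<D$.

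Then $\xi_0$ is determined by the values $\xi^e_{(h'-e)\ell}$ of the recursive layers $e$.

*Proof.* By induction on $e$, these values determine layers $1,\dots,e$ at all positions up to $(h'-e)\ell$. ∎

For the sequences consistent with a fixed word, unbounded levels are recursive, and bounded levels with $k_e\le\ell$ are local.

### 3.2 Essential Atoms

An atom $(q,c)$ is *essential* for a Boolean function $f$ on types if $f(t)\ne f(t')$ for two types that differ only in $t(q)=c$ and $t'(q)=c+1$. Two types that agree on all essential atoms have the same value under $f$, as one sees by changing their coordinates in unit steps.

For an atom $A$ and a finite word $u$, let $A^u(t)$ be the truth value of $A$ in $\delta_u(t)$. Let $E(A,u)$ be the set of atoms essential for $A^u$. Then

$$E(A,uv)\subseteq\bigcup_{A'\in E(A,u)}E(A',v).\tag{2}$$

The *birth* of an atom $(q,c)\in E(A,u)$ of a bounded level $e$ is $|u|+c-k_e$. An obligation $\theta_e$ raised at that position has $c$ steps left at the end of $u$. From (1) and (2), induction on $|u|$ gives:

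> (3) No atom of $E(A,u)$ has a higher level than $A$. Those at the level $e$ of $A=(q,c)$ have threshold $c-\lambda_e|u|$. Those at lower bounded levels have births in $[0,|u|-1]$.

The key step is that births are concentrated in few short intervals.

**Lemma 4.** There is $M=2^{O(n^3)}$ with the following property. Let $|u|=L>m$, and let $\ell$ be the largest number below $L$ among $1$ and the constants $k_e$. For each atom $A$, the births of the atoms of $E(A,u)$ at bounded levels below that of $A$ are covered by $M$ intervals of at most $\ell$ positions.

*Proof.* Let $A=(q_*,c_*)$ have level $e_*$. Call a bounded level $e<e_*$ *long* if $k_e\ge L$ and *short* otherwise. Births at short levels lie in $[L-\ell,L-1]$, which is one interval. Since $L>m$, all long levels have the same sign. Let $J$ be the set of their states.

*Step 1: replacing long levels by switching times.* Given a type $t$, put $t_L=t$ and $t_i=\delta_{u_i}(t_{i+1})$. For $q\in J$ of level $e$, let $s_q$ be $L+t(q)-k_e$, clipped to $[0,L]$. Let $S_i=\{q\in J: s_q\le i\}$. Define a vector $\xi_i$ with one layer for each level up to $e_*$:

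- For a short or unbounded level $e<e_*$, it is the restriction of $t_i$ to $Q_e$.
- For a long level, it records for all states $q,q'$ whether a path leads from $(q,i)$ to $(q',L)$, and whether an accepting path from $(q,i)$ ends before $L$.
- For $e_*$, it records for each state $q$ whether $t_i(q)\le c_*-\lambda_{e_*}i$.

Unfold (1) at a long level $e$. At a position $i<L$, the diamond $\theta_e$ holds if and only if an accepting path from $(\iota_e,i)$ ends before $L$, or a path leads from $(\iota_e,i)$ to some $(q',L)$ with $q'\in S_i$. So we have a recurrence

$$\xi_i=g_i(\xi_{i+1},S_i),$$

where $g_i$ depends only on $u$ and $A$. The vector $\xi_L$ does not depend on the values of $t$ on $J$, and $A^u(t)$ is a bit of $\xi_0$. Every $s\in[0,L]^J$ is obtained by choosing $t(q)=k_e-L+s_q$.

Let $D=n\ell+1$ and $W=2^{n(n+1)}$. Suppose that a sequence obeys the recurrence with $S_i=S$ for $c\le i<c+D\le L$. Lemma 3 applies, with the short layers local and the others recursive. The recursive layers have at most $n(n+1)$ bits in total. Hence $\xi_c$ lies in a set of at most $W$ vectors that depends only on $c$ and $S$.

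*Step 2: maximal switching times.* A *task* $(a,b,X,\xi,J_0,J_1)$ consists of positions $0\le a\le b\le L$, a set $X$ of vectors, a vector $\xi$, and disjoint sets $J_0,J_1\subseteq J$. Its *size* is $|J_1|$. A *solution* is an $s\in[a,b]^{J_1}$ such that the recurrence, started with $\xi_b=\xi$ and run with $S_i=J_0\cup\{q\in J_1:s_q\le i\}$, yields $\xi_a\in X$. Solutions are ordered componentwise.

Cut a solution $s$ at $c\in[a,b]$, and let $J'=\{q\in J_1:s_q\le c\}$. The two parts of $s$ solve the tasks

$$(a,c,X,\xi_c,J_0,J')\quad\text{and}\quad(c,b,\{\xi_c\},\xi,J_0\cup J',J_1\setminus J'),$$

which we call the left and the right task. Any solutions of these two tasks combine to a solution of the original one. So the parts of a maximal solution are maximal.

The cut is *quiet* if $c+D\le b$ and $s$ has no entry in $(c,c+D]$. By Step 1, the quiet cuts at a fixed $c$ produce at most $2^nW$ left tasks and at most $2^nW$ right tasks, over all solutions.

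We claim that the entries of all maximal solutions of a task of size at most $j$ are covered by $M_j$ intervals of $D$ positions, where

$$M_0=0,\qquad M_j=2(n+1)(1+2^nW M_{j-1}).$$

Consider a solvable task of size $j\ge1$. Let $c_0$ be the maximum, over its solutions, of the least entry. A maximal solution $s$ has an entry at most $c_0$. It also has an entry at least $c_0$, since otherwise a solution attaining $c_0$ would dominate it. Each entry $s_q$ falls into one of three cases.

- It lies in $(c_0-(n+1)D,\ c_0+(n+1)D]$. This range is covered by $2(n+1)$ intervals.
- We have $s_q\le c_0-(n+1)D$. As $s$ has at most $n$ entries, one of the cuts $c_0-iD$ with $1\le i\le n+1$ is quiet. Its left task contains $q$ and omits an entry that is at least $c_0$.
- We have $s_q>c_0+(n+1)D$. One of the cuts $c_0+iD$ with $0\le i\le n$ is quiet. Its right task contains $q$ and omits an entry that is at most $c_0$.

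In the last two cases, $s_q$ is an entry of a maximal solution of one of at most $2(n+1)2^nW$ smaller tasks. The claim follows by induction.

*Step 3: births are maximal switching times.* The map $\delta_u$ is monotone and the long levels share their sign. So there is a truth value of $A^u$, determined by the signs alone, that is preserved when entries of $s$ decrease. Let $X$ be the set of vectors $\xi_0$ that give $A^u$ this value.

Take an essential atom with state $q\in J$ and birth $b$. By (3), $0\le b<L$. Its two witnessing types have the same $\xi_L$, and their switching times differ only in that $s_q$ is $b$ for one and $b+1$ for the other. The solutions of $(0,L,X,\xi_L,\emptyset,J)$ are downward closed, so they include the first tuple but not the second. Any maximal solution above the first tuple therefore has $q$-entry $b$.

Either $b>L-(n+1)D$, or this maximal solution has a quiet cut at some $L-iD\ge b$ with $1\le i\le n+1$. In the latter case, $b$ is an entry of a maximal solution of the left task. Even as $\xi_L$ varies, Step 1 allows at most $(n+1)2^nW$ such left tasks. So the births at long levels are covered by $(n+1)(1+2^nWM_n)=2^{O(n^3)}$ intervals of $D\le(n+1)\ell$ positions. ∎

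**Lemma 5.** For each atom $A$, there are at most $(K+2)^{(m+1)^{\mathrm{poly}(n)}}$ distinct functions $A^u$.

*Proof.* Let the *rank* of $u$ be $0$ if $|u|\le m$. Otherwise, let it be one more than the number of bounded levels with $k_e<|u|$. The rank is monotone in $|u|$ and at most $n+1$. In the situation of Lemma 4, words of length at most $\ell$ have smaller rank than $u$.

Put $C_\rho=m(nM+1)^\rho$. We show by induction on $\rho$, and then on $i$, that for every $A$ and every $u$ of rank at most $\rho$, the atoms of $E(A,u)$ lying $i$ levels below $A$ have at most $C_\rho^i$ distinct thresholds.

If $i=0$ or the level in question is unbounded, there is at most one threshold. If $u$ has rank $0$, there are at most $m$ births by (3). Otherwise, take one of the $M$ intervals $[a,b)\subseteq[0,|u|)$ of Lemma 4, and write $u=u'vu''$, where $v$ occupies this interval.

Let $B\in E(A,u)$ lie $i$ levels below $A$ and have its birth in $[a,b)$. By (2), there are

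$$A'\in E(A,u'),\qquad A''\in E(A',v),\qquad B\in E(A'',u'').$$

By (3), $A''$ has the level of $B$, since otherwise $B$ would be born at $b$ or later. In particular, the threshold of $A''$ determines that of $B$. Also by (3), $A'$ has a higher level than $B$, since otherwise $B$ would be born before $a$.

So $A'$ lies $j$ levels above $B$ for some $1\le j\le i$. By induction, there are at most $nC_\rho^{i-j}$ choices for $A'$, and each gives at most $C_{\rho-1}^j$ thresholds for $A''$. The total number of thresholds is at most

$$nM\sum_{j=1}^iC_\rho^{i-j}C_{\rho-1}^j=C_\rho^i\cdot nM\sum_{j=1}^i(nM+1)^{-j}\le C_\rho^i .$$

Thus each level has at most $N=C_{n+1}^n=m^n2^{O(n^5)}$ essential thresholds. The function $A^u$ is specified by these thresholds and by its values on the at most $(N+1)^n$ cells into which they divide the types. This leaves at most $(K+2)^{nN}2^{(N+1)^n}$ possibilities. ∎

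Since $A^{ua}=A^u\circ\delta_a$, a deterministic automaton of this size can maintain $A^u$ while reading $u$. Its states can be computed as tables with at most $(K+2)^n$ entries.

### 3.3 Acceptance

*Proof of Theorem 1.* Let $\ell=K+1$ and $D=n\ell+1$. Cut the input into *frames* $u_0,u_1,\dots$ of $D$ letters, and add $\#$ to the last letter of each frame.

A type $t$ at the right end of a frame $u$ determines a consistent sequence on $u$. Its *summary* $\sigma_u(t)$ lists the values of all unbounded levels at the positions $0,\ell,\dots,(h-1)\ell$ of the frame. The summary has at most $n^2$ bits, and by Lemma 3 it determines $\delta_u(t)$ for the given $u$.

The auxiliary levels make the summary describe paths on the original unbounded levels. At position $0$, the value of $q^s$ is $0$ exactly if a path through the frame leads from $q$ to $s$. The value of $q^\bot$ is $0$ exactly if an accepting path from $q$ ends inside the frame.

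Define

$$R_j=\{(\sigma_{u_j}(\delta_{u_{j+1}}(t)),\ \sigma_{u_{j+1}}(t)) : t\text{ a type}\}.$$

Each bit of such a pair is given by $A^v(t)$ for an atom $A$ and a suffix $v$ of $u_ju_{j+1}$. A deterministic transducer can therefore output $R_j$ at the end of frame $j+1$. It counts modulo $D$ and maintains at most $2n^2$ functions $A^v$ at a time. By Lemma 5, its size is within the bound of the theorem.

The sequences $\sigma_0\sigma_1\cdots$ with $(\sigma_j,\sigma_{j+1})\in R_j$ for all $j$ are exactly the summary sequences of consistent sequences. One direction is immediate. For the other, let $t^j$ witness the $j$-th pair and put $y_{j+1}=\delta_{u_{j+1}}(t^j)$. Then $\sigma_{u_j}(y_{j+1})=\sigma_j$ for all $j$, and so

$$\sigma_{u_{j+1}}(y_{j+2})=\sigma_{j+1}=\sigma_{u_{j+1}}(t^j).$$

It follows that $\delta_{u_{j+1}}(y_{j+2})=y_{j+1}$. Hence the $y_j$, placed at the frame boundaries, extend to a consistent sequence with the given summaries.

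A nondeterministic Büchi automaton with $2^{O(n^2)}$ states now reads $R_0R_1\cdots$. It guesses the summaries, checks that $\sigma_0$ asserts $\varphi$, and verifies fairness by a breakpoint construction [12]. To do so, it keeps a set of pending states. In each frame, a pending state is either discharged by an accepting path or moved along a path through the frame. When the set is empty, the automaton visits an accepting state and refills the set with all states of original unbounded levels that currently have value $0$.

An accepting run yields a consistent sequence that is fair infinitely often, so $\varphi$ holds by Lemma 2. Conversely, if $\varphi$ holds, the true sequence and shortest accepting paths yield an accepting run.

A Büchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities [13]. We compose this automaton with the transducer, and give the least significant priority to steps without output. ∎

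## 4 Model Checking

**Theorem 2.** Optimal model checking for well-formed PLDL is PSPACE-complete for every fixed positive number of variables. If the number of variables is unrestricted, it is EXPSPACE-complete. Both lower bounds hold for PLTL.

We only need nondeterministic automata here. Guessing a consistent sequence and checking fairness by breakpoints at single positions gives, by Lemma 2, a Büchi automaton with $(K+2)^{\mathrm{poly}(|\varphi|)}$ states for a closed formula (cf. [7]). So feasibility of a given valuation can be tested on the fly in space polynomial in $|\mathcal S|$, $|\varphi|$ and $\log(K+2)$.

The following lemma adapts the pumping argument of [11].

**Lemma 6.** Let $\beta$ assign values at most $K$ to $z_1,\dots,z_i$. There is a computable bound $N=|\mathcal S|(K+2)^{\mathrm{poly}(|\varphi|)}$ with the following properties.

1. If $\beta_{2N+2}$ is infeasible, then so is every $\beta_b$.
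2. Let $z_{i+1}$ be negative. If $\beta_{a,2a(N+1)}$ is infeasible for some $a\ge1$, then so is every $\beta_{12N,b}$.

*Proof.* We prove the second item. The first follows in the same way with $\varphi_\beta$ and $a=1$.

Form the product of $\mathcal S$ with a Büchi automaton for $\neg\varphi'_\beta\wedge\mathrm{alt}_p\wedge\mathrm{alt}_{p'}$, with vertices that record the values of $p$ and $p'$. Let $N$ bound its size. Color a violating trace with $p'$-blocks of length $a$ and $p$-blocks of length $a(N+1)$. By Lemma 1.1, the colored trace labels an accepting path of the product.

Call a vertex *good* if it lies on a closed walk on which $p$ is constant and $p'$ is not. Such a walk can be chosen of length at most $2N$. Each $p$-block of our path contains $N+1$ beginnings of $p'$-blocks. Two of them are at the same vertex, so each $p$-block visits a good vertex.

Add a bit that records whether the current $p$-block has visited a good vertex, and let $p$ change only when the bit is set. The resulting graph has an accepting lasso with at most $2N$ vertices. Since $p'$ changes on its loop, its $p'$-blocks have length at most $2N$.

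Let $b\ge1$. In each $p$-block of the lasso, insert $b$ copies of a short closed walk at a good vertex. The new path is accepting, its $p$-blocks have length at least $b$, and its $p'$-blocks have length at most $6N$. By Lemma 1.2, $\beta_{12N,b}$ is infeasible. The case $b=0$ follows by monotonicity. ∎

*Proof of Theorem 2.* **Upper bounds.** Lemma 6.1 reduces extendability to one feasibility test, and it bounds the best value of a positive $z_{i+1}$ by $2N+2$. By Lemma 6.2, a negative $z_{i+1}$ is unbounded if the value $12N$ is extendable, and otherwise its best value is below $12N$.

We fix the variables one after another by trying all these values. Each step raises $K$ to at most $|\mathcal S|(K+2)^{\mathrm{poly}(|\varphi|)}$. So all numbers have $|\varphi|^{O(\nu)}\log(|\mathcal S|+1)$ bits, which gives both upper bounds.

**Lower bounds.** PSPACE-hardness is inherited from LTL [15], by adding conjuncts $\mathbf F_{\le z}\mathtt{tt}$.

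For EXPSPACE-hardness, we use that a Turing machine with space $S$ can be simulated by a deterministic three-counter machine whose counters stay below $2^{O(S)}$ [8]. So acceptance is EXPSPACE-hard for such machines whose counters start at zero and are promised to stay at most $2^{2^d}$, with $d$ in unary. We may assume that each instruction changes each counter by at most one and never decrements zero. The next instruction depends on the current one and on which counters were zero before the step. Halting instructions repeat forever.

After its initial state, our system generates all sequences of letters that consist of one instruction label and a subset of $\{a,a',a_1,a_2,a_3\}$. We evaluate the formulas below after that initial state.

Rank the variables as $x_1,y_1,\dots,x_d,y_d$. Let $l_0=1$ and $l_{j+1}=l_j^2+3l_j$. For $j\ge1$, the number $l_j$ is even and at least $2^{2^j}$. Call pair $j$ *exact* if $(x_j,y_j)=(l_j-1,l_j)$. For a proposition $o$, define

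$$\mathrm{Gap}_0(o)=\neg o\wedge\mathbf Xo,\qquad \mathrm{Gap}_j(o)=\mathbf G_{\le x_j}\neg o\wedge\mathbf F_{\le y_j}o\quad(j\ge1),$$

$$\mathrm{Dist}_j^i(o)=\mathbf X^i\mathrm{Gap}_j(o)\wedge\bigwedge_{0<i'<i}\mathbf X^{i'}\neg o,\qquad \mathrm{Per}_j^i(o)=o\wedge\mathbf G(o\to\mathrm{Dist}_j^i(o)).$$

If $j=0$ or pair $j$ is exact, then $\mathrm{Dist}_j^i(o)$ says that the next $o$ comes after exactly $l_j+i$ steps. For $0\le j<d$, we take the conjunct

$$\big(\mathrm{Per}_j^1(a)\wedge\mathrm{Per}_j^2(a')\big)\to\big(\mathbf X^3\mathbf F_{\le x_{j+1}}(a\wedge a')\wedge\mathbf X\mathbf G_{\le y_{j+1}}\neg(a\wedge a')\big).$$

The two signals next coincide at $(l_j+1)(l_j+2)=l_{j+1}+2$. So if $j=0$ or pair $j$ is exact, the system satisfies this conjunct if and only if $x_{j+1}\ge l_{j+1}-1$ and $y_{j+1}\le l_{j+1}$.

The last conjunct is $\mathrm{Run}\to\mathbf G\neg\mathit{accept}$, where $\mathrm{Run}$ states the following.

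- $\mathrm{Per}_d^2(a)$ holds, so $a$ divides the trace into rounds of length $l_d+2$.
- The first position carries $a_1,a_2,a_3$ and the initial instruction.
- The instruction is constant within a round. The next round carries its successor, where counter $i$ is read as zero if $a_i$ holds at the start of the current round.
- Whenever $a_i$ holds and the current instruction changes counter $i$ by $\Delta$, then $\mathrm{Dist}_d^{2+\Delta}(a_i)$ holds.

Suppose that pair $d$ is exact. By induction on rounds, $a_i$ occurs once per round, at an offset equal to the value of counter $i$. So $\mathrm{Run}$ is satisfiable and its models follow the computation. If instead $x_d\ge y_d$, then $\mathrm{Run}$ is unsatisfiable.

The whole formula has polynomial size, each $x_j$ is positive, and each $y_j$ is negative. Its optimum is exact on all pairs before $d$ and has $x_d=l_d-1$. It has $y_d=l_d-1$ if the machine accepts and $y_d=l_d$ otherwise. ∎

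## 5 Realizability

**Theorem 3.** Fix $d\ge0$.

1. For well-formed PLDL formulas with rankings of depth at most $d$, optimal realizability can be solved in time $\exp_{d+2}(\mathrm{poly}(|\varphi|))$. The optimum, if it exists, gives the variables of stage $j$ values at most $\exp_{j+1}(\mathrm{poly}(|\varphi|))$.
2. For every nonempty pattern $\pi$ of depth $d$, the problem is $(d+2)$-EXPTIME-hard for PLTL formulas with pattern $\pi$. Moreover, for each $n\ge1$ there is such a formula of size $\mathrm{poly}(n)$ whose optimum gives every variable of stage $j$ a value at least $\exp_{j+1}(n)$.

Without a bound on the depth, the problem is TOWER-complete under elementary reductions.

### 5.1 Upper Bounds

Parity games are positionally determined and can be solved in time $s^{O(c)}$, for size $s$ and $c$ priorities [9]. By Theorem 1, the realizability game of a closed formula can thus be solved in time $(K+2)^{(m+1)^{\mathrm{poly}(|\varphi|)}}$. The winner has a finite-state strategy whose size obeys the same bound.

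For a partial valuation $\beta$, let $K$ and $m$ be the quantities of Section 3 for $\varphi_\beta$. Put $B(\beta)=(K+2)^{(m+1)^{|\varphi|^c}}$ for a sufficiently large constant $c$.

**Lemma 7.** Let $\beta$ assign values to $z_1,\dots,z_i$. Its extendability can be decided in time $B(\beta)$. If it is extendable and $i<\nu$, one can decide in time $B(\beta)$ whether $z_{i+1}$ has a best extendable value. If so, this value is at most $B(\beta)$.

*Proof.* Suppose that a strategy with $s$ states controls a proposition and guarantees that it changes infinitely often. Then all its blocks have length at most $s$, since otherwise the opponent could repeat a cycle inside a block forever.

Make $p$ an output and solve the game for $\varphi_\beta\wedge\mathrm{alt}_p$. If $\beta_b$ is feasible for some $b\ge1$, then Player O wins this game by adding $p$-blocks of length $b$, by Lemma 1.2. If she wins with $s$ states, then $\beta_{2s}$ is feasible by Lemma 1.1. This decides extendability, and it bounds the best value of a positive $z_{i+1}$ by $2s$.

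If $z_{i+1}$ is negative, also make $p'$ an input and solve the game for

$$\mathrm{alt}_{p'}\to(\mathrm{alt}_p\wedge\varphi'_\beta).$$

Suppose that Player O wins, and let $a\ge1$. Feed her finite-state strategy with $p'$-blocks of length $a$. The result is a finite-state strategy that guarantees $\mathrm{alt}_p\wedge\varphi'_\beta$, so its $p$-blocks are bounded by some $b$. By Lemma 1.1, $\beta_{a,2b}$ is feasible. Thus $z_{i+1}$ is unbounded.

Suppose that Player I wins with $s$ states. He guarantees $\mathrm{alt}_{p'}$, so the $p'$-blocks have length at most $s$. For any $b\ge1$, feed his strategy with $p$-blocks of length $b$. All outcomes violate $\varphi'_\beta$, so $\beta_{2s,b}$ is infeasible by Lemma 1.2. Thus the best value of $z_{i+1}$ exists and is below $2s$. ∎

*Proof of Theorem 3, upper bounds.* Fix the variables in order. Given the best values $\beta$ so far, use Lemma 7 to check that the next variable has a best value, and find it by testing all candidates up to $B(\beta)$.

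Let $V_0=1$, and let $V_j\ge V_{j-1}$ bound all candidates up to stage $j$. When a variable of stage $j$ is about to be fixed, its predecessors within that stage all have the same sign. Hence $m\le V_{j-1}$ for the current $\beta$, however large these predecessors are.

Each step in stage $j$ therefore raises $K+2$ to a power at most $2(V_{j-1}+1)^{|\varphi|^c}$. There are at most $|\varphi|$ steps, so we can take

$$V_j=(V_{j-1}+2)^{(V_{j-1}+1)^{|\varphi|^{c+2}}}.$$

By induction, $V_j\le\exp_{j+1}(\mathrm{poly}(|\varphi|))$.

Every tested valuation has $K\le V_{d+1}$. It also has $m\le V_d$, because stage $d+1$ contains only one sign. So the total time is

$$(V_{d+1}+2)^{(V_d+1)^{\mathrm{poly}(|\varphi|)}}\le\exp_{d+2}(\mathrm{poly}(|\varphi|)).$$

For unrestricted depth, the same recurrence bounds the time by a tower of height $O(|\varphi|)$. ∎

### 5.2 Lower Bounds

Fix a pattern of depth $d$. For $1\le j\le d$, the last two variables of stage $j$ have opposite signs. Let $x_j$ be the positive one and $y_j$ the negative one, and call them *pair* $j$. Given $n\ge1$, put

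$$k_0=2^n,\qquad k_{j+1}=k_j2^{k_j}.$$

For $j\ge1$, the number $k_j$ is even and $k_j-2\ge\exp_{j+1}(n)$. In this section, pair $j$ is *exact* if $(x_j,y_j)=(k_j,k_j+1)$.

The plan is as follows. Optimization makes a pair exact, and an exact pair measures the distance $k_j$. This allows a counter with $k_j$ bits, whose period makes the next pair exact.

**Measuring distances.** An LTL formula of size $\mathrm{poly}(n)$ forces outputs $a_1,\dots,a_n$ to count the positions modulo $k_0$, and it forces an output $\mathit{tick}_0$ to hold exactly at the multiples of $k_0$. Let $b$ be an input, which Player I uses as a challenge. For propositional $\chi$, let

$$\mathrm{At}(\chi)=\neg b\ \mathbf U\ (\neg b\wedge\chi\wedge\mathbf Xb),$$

which says that $\chi$ holds just before the next $b$. Let $\mathrm{Next}_0\chi$ be

$$\Big(\mathrm{At}(\mathtt{tt})\wedge\bigwedge_i(a_i\leftrightarrow\mathrm{At}(a_i))\wedge\mathbf X\big((\neg b\wedge\neg\mathit{tick}_0)\,\mathbf U\,(\neg b\wedge\mathit{tick}_0\wedge\mathbf X(\neg\mathit{tick}_0\,\mathbf U\,b))\big)\Big)\to\mathrm{At}(\chi).$$

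Its premise says that the position before the next $b$ has the same counter value as the current one and is reached after exactly one tick. For $j\ge1$, let

$$\mathrm{Next}_j\chi=\mathbf F_{\le x_j}b\ \vee\ \mathbf G_{\le y_j}\neg b\ \vee\ \mathrm{At}(\chi).$$

If $j=0$ or pair $j$ is exact, then $\mathrm{Next}_j\chi$ holds at $i$ exactly under the following condition:

> (4) If the first $b$ at or after $i$ is at $i+k_j+1$, then $\chi$ holds at $i+k_j$.

If $j\ge1$ and $x_j\ge y_j$, then $\mathrm{Next}_j\chi$ is valid.

A *rule* has the form $\mathbf G(\eta\to\mathrm{Next}_j\chi)$ or $\mathbf G(\eta\to\mathbf X\,\mathrm{Next}_j\chi)$, where $\eta$ is variable-free and neither $\eta$ nor $\chi$ mentions $b$. Its *ideal version* has $\mathbf X^{k_j}$ in place of $\mathrm{Next}_j$. Under (4), the ideal version implies the rule.

Conversely, under (4), a winning strategy satisfies the ideal version on every play without $b$. Suppose that it fails because $\chi$ is false at a position $i'$. In all our rules, the letters up to $i'$ determine the truth of the corresponding premise $\eta$. So Player I can repeat the play through round $i'$ and raise $b$ in round $i'+1$, which violates the rule.

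**Counting.** With new outputs $\mathit{bit}_j$ and $\mathit{tick}_{j+1}$, define

$$\mathit{zero}_j=\neg\mathit{bit}_j\wedge\mathbf X(\neg\mathit{bit}_j\,\mathbf U\,\mathit{tick}_j),\qquad \mathit{new}_j=\mathit{bit}_j\oplus\mathbf X(\mathit{bit}_j\,\mathbf U\,\mathit{tick}_j),$$

where $\oplus$ is exclusive or. Let $\mathrm{Count}_j$ be

$$\mathit{zero}_j\wedge\mathbf G(\mathit{tick}_{j+1}\leftrightarrow(\mathit{tick}_j\wedge\mathit{zero}_j))\wedge\mathbf G(\mathit{new}_j\to\mathrm{Next}_j\mathit{bit}_j)\wedge\mathbf G(\neg\mathit{new}_j\to\mathrm{Next}_j\neg\mathit{bit}_j).$$

Suppose that $\mathit{tick}_j$ holds exactly at the multiples of $k_j$. Then $\mathit{new}_j$ at $i$ is determined by the letters up to $i+k_j$. The ideal version of $\mathrm{Count}_j$ says that the successive segments of length $k_j$ spell $0,1,2,\dots$ modulo $2^{k_j}$, most significant bit first. It also says that $\mathit{tick}_{j+1}$ holds exactly at the multiples of $k_{j+1}$.

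Let $\mathrm{Pin}_j$ require that a new output $\mathit{late}_j$ is false at positions $0,1,2$, together with

$$\mathbf{XG}(\mathit{tick}_j\leftrightarrow\mathbf{XX}\,\mathit{late}_j)\ \wedge\ \mathbf{XXF}_{\le x_j}\mathit{late}_j\ \wedge\ \mathbf G_{\le y_j}\neg\mathit{late}_j .$$

If $\mathit{tick}_j$ is correct, then $\mathit{late}_j$ first holds at $k_j+2$. So the last two conjuncts say that $x_j\ge k_j$ and $y_j\le k_j+1$.

Each variable $z$ outside the pairs receives the conjunct $\mathbf F_{\le z}\mathtt{tt}$ if it is positive and $\mathbf G_{\le z}\mathit{tick}_0$ if it is negative. In both cases its best value is $0$. Let $\Phi$ be the conjunction of these formulas, the basic counter, $\mathrm{Count}_0,\dots,\mathrm{Count}_{d-1}$ and $\mathrm{Pin}_1,\dots,\mathrm{Pin}_d$. It is well-formed and has the prescribed pattern.

**Lemma 8.** Let $d\ge1$.

1. If a valuation is feasible for $\Phi$ and exact on all pairs before $j$, then $x_j\ge k_j$ and $y_j\le k_j+1$.
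2. Suppose that a valuation is exact on all pairs before $d$, has $x_d\ge k_d$ and $y_d\le k_d+1$, and is $0$ outside the pairs. Then it is feasible for $\Phi$.

*Proof.* For the first item, take a play without $b$ that is consistent with a winning strategy. By induction, it satisfies the ideal versions of $\mathrm{Count}_0,\dots,\mathrm{Count}_{j-1}$. So $\mathit{tick}_j$ is correct, and $\mathrm{Pin}_j$ gives the claim. For the second item, Player O writes the ideal counters regardless of the inputs. ∎

Since the pairs before $j$ are ranked above stage $j$, the optimum of $\Phi$ is exact on all pairs and $0$ elsewhere.

*Proof of Theorem 3, lower bounds.* **Large values.** Add $\mathrm{Count}_d$ to $\Phi$. For each variable $z$ of stage $j$ outside the pairs, replace its conjunct by $\mathbf{XF}_{\le z}\mathit{tick}_j$ if $z$ is positive and by $\mathbf{XG}_{\le z}\neg\mathit{tick}_j$ if it is negative. The argument of Lemma 8 shows that the optimum is still exact on all pairs, and that it gives $z$ the value $k_j-1$ or $k_j-2$. So every variable of stage $j$ has a value at least $\exp_{j+1}(n)$.

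**Hardness.** For $d=0$, conjoin $\Phi$ with an LTL formula over other propositions. The optimum is then the zero valuation if this formula is realizable, and otherwise there is none. LTL realizability is 2EXPTIME-hard [10].

Let $d\ge1$. Every language in $(d+2)$-EXPTIME is accepted by an alternating Turing machine $\mathcal M$ in space $\exp_{d+1}(\mathrm{poly}(|v|))$ on input $v$ [4]. We may assume that all branches halt, that the initial state is not halting, and that each configuration has two successors, with halting configurations repeating. Choose $n$ polynomial in $|v|$ such that a configuration fits into $k_d-2$ cells.

Player O writes one symbol per position, using one output for each symbol. We add an output $\mathit{choice}$ and an input $\mathit{pick}$. The formula $\mathrm{Sim}$ has the following variable-free conjuncts.

- A delimiter appears exactly where $\mathit{tick}_d$ holds. The first segment between delimiters is the initial configuration.
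- The output $\mathit{choice}$ is constant on each segment. If the segment contains a universal state, then $\mathit{choice}$ equals $\mathit{pick}$ at its first position.
- No rejecting state appears.

In addition, $\mathrm{Sim}$ has the rules $\mathbf G(\eta\to\mathbf X\,\mathrm{Next}_d\chi)$. Here $\eta$ describes three adjacent symbols, the middle one not a delimiter, and the value of $\mathit{choice}$ at the middle one. The formula $\chi$ is the content of the middle cell in the chosen successor configuration.

Suppose that all pairs are exact and the other variables are $0$. If $\mathcal M$ accepts $v$, then Player O realizes $\Phi\wedge\mathrm{Sim}$ by following an accepting strategy of $\mathcal M$. Conversely, a winning strategy obeys the ideal rules on all plays without $b$. It thus produces correct computation branches that avoid rejection for all universal choices, so $\mathcal M$ accepts $v$.

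Now change pair $d$ to any other values with $x_d\ge k_d$ and $y_d\le k_d+1$. Then $x_d\ge y_d$, so the rules of $\mathrm{Sim}$ are vacuous. Player O wins by writing the ideal counters and repeating the initial configuration.

By Lemma 8, the optimum of $\Phi\wedge\mathrm{Sim}$ is therefore that of $\Phi$ if $\mathcal M$ accepts $v$. Otherwise, it differs from that of $\Phi$ only in the last variable of stage $d$, and there by exactly one. So the parity of this variable decides acceptance. As $(d+2)$-EXPTIME is closed under complement, hardness follows.

For the pattern $(+-)^d$, the reduction is polynomial in $|v|$, $|\mathcal M|$ and $d$. Acceptance within space bounded by a tower of height $|v|$ is TOWER-complete under elementary reductions [14]. Taking $d=|v|$ gives TOWER-hardness. ∎

The step from doubly- to triply-exponential time does not depend on the lexicographic objective. Call a feasible valuation *Pareto-optimal* if no other feasible valuation is at least as good in every variable.

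**Corollary 1.** For realizable well-formed formulas whose negative variables are bounded on the feasible valuations, a Pareto-optimal valuation can be computed in triply-exponential time. Computing one is 3EXPTIME-hard, already for PLTL with one variable of each sign.

*Proof.* Rank the positive variables first. The depth is then at most one, and the optimum exists and is Pareto-optimal.

For hardness, take $\Phi\wedge\mathrm{Sim}$ for the pattern $+-$. If $\mathcal M$ accepts, the only Pareto-optimal valuation is $(k_1,k_1+1)$. Otherwise, the Pareto-optimal valuations are $(k_1,k_1)$ and $(k_1+1,k_1+1)$. Comparing the two components decides acceptance. ∎

## 6 Conclusion

We classified lexicographic optimization for well-formed PLDL. For realizability, each unit of depth in the ranking costs exactly one exponential, starting from the 2EXPTIME complexity of LTL. The same count governs the size of the optimal values. For model checking, the problem stays in PSPACE for any fixed number of variables and is EXPSPACE-complete in general.

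Our model checking bound depends on the number of variables rather than on the depth. We leave open whether bounded depth alone suffices for polynomial space. We have also not tried to optimize the polynomial in the exponent of Theorem 1.
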